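# When Reparameterization Can Help: A Categorization of Smooth Policies by the Worst-Case Time of Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax policy gradient can need exponential time to solve a tabular Markov decision process (MDP), even with exact gradients and a uniform start state. Several smooth replacements for softmax have been proposed. It has remained open whether any of them, or any smooth parameterization at all, makes unregularized policy gradient run in polynomial time. We answer this question. First, for *every* smooth parameterization that gives each state its own parameters, gradient flow needs time exponential in the effective horizon to reach constant accuracy. With polynomially many states, the exponent is tight up to a logarithmic factor. The lower bound also holds for gradient ascent under the softmax, escort, and Hadamard parameterizations, already with two actions. We then show that the obstacle can be removed in two ways. With a constant step size, an explicit parameterization with two parameters per state-action pair solves every MDP in polynomially many iterations. With parameters shared across states, even gradient flow can run in polynomial time. In both constructions, a small side effect of the update lets the policy leave an action to which it has committed.

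## 1 Introduction

Policy gradient applies gradient ascent to a parameterized policy, and the usual parameterization is softmax. In tabular MDPs this method converges to an optimal policy [1, 19], but it can take more than exponential time to do so [15]. The familiar polynomial guarantees change the algorithm by adding a projection, a regularizer, or a preconditioner [1].

Another approach keeps the algorithm and replaces softmax. Proposals include the escort [20], Hadamard [18], and $f$-softargmax [13] parameterizations. The rates known for the smooth escort and Hadamard maps contain constants that depend on the optimization trajectory, while the explicit rates for $f$-softargmax use a matching regularizer. To our knowledge, no exponential lower bound was known for these alternatives, and no smooth parameterization was known to give a polynomial upper bound by itself.

We determine what a smooth parameterization alone can achieve. The answer depends on whether parameters are shared across states and on whether the step size is infinitesimal. Table 1 gives an overview.

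| Parameterization | Gradient flow | Constant step size |
|---|---|---|
| Softmax, escort (exponent $\ge2$), Hadamard | Exponential (Theorem 1) | Exponential (Theorem 2) |
| Best smooth choice without sharing | Exponential (Theorem 1) | Polynomial (Theorem 3) |
| Best smooth choice with sharing | Polynomial (Theorem 4) | Polynomial (Theorem 4) |

**Table 1: Worst-case time of unregularized policy gradient.** "Exponential" denotes a lower bound of $2^{\Omega(1/(1-\gamma))}$, where $\gamma$ is the discount factor.

The lower bounds (Section 3) come from reversibility. A state that has been pushed toward a mediocre action must receive an equal push in the opposite direction before it recovers. We build an MDP in which each state of a chain is visited often while it learns the wrong action and rarely while it unlearns it. The delay then doubles from one state to the next.

The upper bounds break this reversibility, one through discretization error (Section 4) and the other through interference between states (Section 5). Neither modifies the objective or adds noise during training.

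## 2 Preliminaries

### 2.1 Markov Decision Processes

We consider MDPs with $S$ states, $K\ge2$ actions, rewards in $[0,1]$, and discount factor $\gamma$. The effective horizon is $H:=1/(1-\gamma)$. Values are normalized to lie in $[0,1]$:
$$V^\pi(s):=(1-\gamma)\,\mathbb E\Big[\sum_{j\ge0}\gamma^jr(s_j,a_j)\,\Big|\,s_0=s\Big],\qquad Q^\pi(s,a):=(1-\gamma)r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}V^\pi(s').$$
The advantage is $A^\pi(s,a):=Q^\pi(s,a)-V^\pi(s)$.

The start state is uniform. The objective is thus $J(\pi):=\frac1S\sum_sV^\pi(s)$, and we write $J^\star$ for its maximum. A policy is *$\epsilon$-optimal* if $J^\star-J(\pi)\le\epsilon$. The occupancy of a state is $D^\pi(s):=\sum_j\gamma^j\Pr(s_j=s)\in[1/S,H]$.

### 2.2 Policy Gradient

For a parameterization $\theta\mapsto\pi_\theta$, let $F(\theta):=J(\pi_\theta)$. We study gradient flow and gradient ascent:
$$\frac{d}{dt}\theta_t=\nabla F(\theta_t),\qquad\qquad\theta_{i+1}=\theta_i+\eta_i\nabla F(\theta_i).$$
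Softmax sets $\pi_\theta(a|s)\propto\exp(\theta_{s,a})$. The escort parameterization sets $\pi_\theta(a|s)\propto|\theta_{s,a}|^q$, and $q=2$ gives the Hadamard parameterization.

In both our lower and upper bounds, the parameterization and initialization may depend on $S$, $K$, $H$, and $\epsilon$. They may not depend on the rewards or transitions.

## 3 Parameterizations That Cannot Help

Section 3.1 defines the classes of parameterizations that we rule out. Section 3.2 identifies the property they share, and Section 3.3 derives the lower bounds from it. Section 3.4 shows that the exponent is nearly optimal.

### 3.1 Technical Setting

**Definition 1.** A parameterization is *statewise* if $\theta=(\theta_s)_s$ and $\pi_\theta(\cdot|s)$ depends only on $\theta_s$, which ranges over a Euclidean space or a sphere. It is *$B$-regular* if each $\pi_\theta(a|s)$ has a locally Lipschitz gradient of norm at most $B$.

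Dimensions and maps may differ across states, so each state could have its own neural network. Spheres cover scale-invariant maps such as escort with $q\ge2$, whose gradient flow preserves $\|\theta_s\|$. The bound $B$ fixes the unit of time, which rescaling $\theta$ would otherwise change.

**Definition 2.** For $K=2$, a statewise parameterization is *scalar* with constant $B\ge1$ if the probability of the first action is $\ell_s(\phi_s)$, where $\ell_s'$ is bounded by $B$ and $B$-Lipschitz. Here $\phi_s$ is either (i) the inner product of $\theta_s$ with a fixed unit vector, or (ii) the polar angle of $\theta_s\in\mathbb R^2$, initialized with $\|\theta_s\|=1$.

Case (i) covers softmax and smooth $f$-softargmax maps. Case (ii) covers escort with $q\ge2$, including Hadamard.

### 3.2 Statewise Gradient Flow Does Not Forget

Call an MDP *binary* if, at each state, all actions other than the first have identical rewards and transitions. We refer to the first action as action 1 and to the others jointly as action 0. With $p(s):=\pi(1|s)$, the derivative of $J$ with respect to $p(s)$ is
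$$g^\pi(s):=D^\pi(s)\big(Q^\pi(s,1)-Q^\pi(s,0)\big).$$

**Proposition 1** (Proof deferred to Appendix A.1). *Fix a $B$-regular statewise parameterization and an initialization. There are nondecreasing $B^2$-Lipschitz functions $\Phi_s:\mathbb R\to[0,1]$ such that gradient flow on every binary MDP satisfies*
$$\pi_{\theta_t}(1|s)=\Phi_s\Big(\int_0^tg^{\pi_{\theta_u}}(s)\,du\Big).$$

The parameterization therefore affects training only through the functions $\Phi_s$. When a probability saturates, the integral keeps growing, and all of this growth must later be undone.

### 3.3 An Exponential Lower Bound

**Theorem 1.** *There are absolute constants $H_0,c_0>0$ such that the following holds for $H\ge H_0$, $S\ge H^5$, and $K\ge2$. For every $B$-regular statewise parameterization and every initialization, there is an MDP on which gradient flow satisfies*
$$J^\star-J(\pi_{\theta_t})\ge\frac1{40}\qquad\text{for all }t\le B^{-2}\,2^{c_0H}.$$

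*Proof sketch (full proof in Appendices A.2 and A.3).* The MDP contains a chain $s_0,\dots,s_n$ with $n=\Theta(H)$. At $s_k$, the agent can accept a mediocre payoff or continue to $s_{k-1}$. Continuing is optimal, but it looks worse until $s_{k-1}$ has been learned.

A gate sends heavy traffic to $s_k$ during this period, so $s_k$ commits strongly to the mediocre payoff. Once $s_{k-1}$ improves, the gate learns to bypass $s_k$ before $s_k$ can recover. The remaining traffic is light, and recovery takes at least as long as everything before it. ∎

If all states use the same map and initialization, the hard MDP is one of two fixed instances, which differ only in their action labels. For scalar parameterizations, the argument also tolerates finite step sizes.

**Theorem 2** (Proof deferred to Appendix A.3). *Let $H\ge H_0$, $S\ge H^5$, and $K=2$. For every scalar parameterization with constant $B$ and every initialization, there is an MDP with the following property. Gradient ascent with any step sizes $0<\eta_i\le(100B^2H^2)^{-1}$ satisfies $J^\star-J(\pi_{\theta_i})\ge1/40$ as long as $\sum_{j<i}\eta_j\le B^{-2}2^{c_0H}$.*

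The scale $H^{-2}$ corresponds to the customary step size of order $(1-\gamma)^3$ for unnormalized values.

### 3.4 The Exponent Is Nearly Optimal

**Proposition 2** (Proof deferred to Appendix A.4). *Use the Hadamard parameterization with initialization $\theta_{s,a}=K^{-1/2}$. On every MDP and for every $\epsilon\in(0,1)$, gradient flow is $\epsilon$-optimal at all times*
$$t\ge(\log K)\big(1+2SH^2/\epsilon\big)^{\lceil H\log(2/\epsilon)\rceil}.$$

This parameterization is 1-regular on the unit sphere. For constant $\epsilon$ and $S,K=\mathrm{poly}(H)$, the bound is $2^{O(H\log H)}$.

## 4 Construction I: A Parameterization That Uses the Step Size

Theorem 2 does not extend to all statewise parameterizations. A finite step along a curved valley moves slightly outward, and this displacement has the same sign whichever way the step goes. We use it to lift probabilities that have become too small.

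For the two constructions, fix $\epsilon\in(0,1)$ and let
$$N:=\big\lceil\max\{N_0,\,SKH/\epsilon\}\big\rceil,\qquad T:=C\,S^2H^6\epsilon^{-4}\log^2N.$$
Here $N_0$ and $C$, as well as $c_1$ below, are positive absolute constants.

Give each state-action pair a parameter $\theta_{s,a}\in\mathbb R^2$, initialized at $(1+K^{-1/2},0)$. Define
$$\pi_\theta(a|s):=\frac{h(\theta_{s,a})}{\sum_bh(\theta_{s,b})},\qquad h(z):=(\|z\|-1)^2+\rho\Big(1+\frac{z_2}{\|z\|}\Big),\qquad\rho:=N^{-9}.\tag{1}$$
The function $h$ has a circular valley with a slight tilt. The initial policy is uniform.

**Theorem 3.** *Under parameterization (1), gradient ascent with any constant step size $\eta\in[N^{-3},c_1H^{-2}]$ is $\epsilon$-optimal at iteration $\lceil T/\eta\rceil$, on every MDP. In particular, $O(S^2H^8\epsilon^{-4}\log^2N)$ iterations suffice.*

*Proof sketch (full proof in Appendix A.6).* If the final policy is not $\epsilon$-optimal, some action keeps a sizable advantage over a long block of iterations. The tilt moves its parameter along the valley. A single such step raises its distance from the circle to at least an inverse polynomial, however small that distance was before. The distance then grows geometrically throughout the block, which is impossible because the parameters stay bounded. ∎

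**Remark 1.** Near the region containing the iterates, (1) is analytic and its first two derivatives are bounded by absolute constants. Blending it with the uniform policy away from this region gives a globally smooth, $O(1)$-regular statewise parameterization with the same iterates. Theorem 1 applies to this parameterization. Its gradient ascent is therefore polynomial although its gradient flow is exponential.

## 5 Construction II: A Parameterization That Shares Parameters

By Theorem 1, a regular parameterization that makes gradient flow polynomial must couple the states. A very weak coupling turns out to be enough.

Let $m:=N^{86}$ and $\sigma:=N^{-22}$. Draw $\omega_1,\dots,\omega_m$ independently from $\mathcal N(0,\sigma^{-2}I_{SK})$, once, before the MDP is chosen. Viewing a policy as a vector in $\mathbb R^{SK}$, define its random Fourier features [21] by
$$\psi(\pi):=m^{-1/2}\big(0,\ \cos\langle\omega_1,\pi\rangle,\ \sin\langle\omega_1,\pi\rangle,\ \dots,\ \cos\langle\omega_m,\pi\rangle,\ \sin\langle\omega_m,\pi\rangle\big).$$
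Give each pair a parameter $\theta_{s,a}\in\mathbb R^{2m+1}$, initialized at $(K^{-1/2},0,\dots,0)$. Write $\mathrm{sq}(\theta)(a|s):=\|\theta_{s,a}\|^2/\|\theta_s\|^2$, and define
$$\pi_\theta:=\mathrm{sq}(u),\qquad u_{s,a}:=\theta_{s,a}+\lambda\,\psi(\mathrm{sq}(\theta)),\qquad\lambda:=N^{-48}.\tag{2}$$

**Theorem 4.** *With probability at least $0.99$ over $\omega_1,\dots,\omega_m$, parameterization (2) has the following property simultaneously for all MDPs of the given size. Gradient flow is $\epsilon$-optimal at time $T$, and gradient ascent with any constant step size $\eta\in(0,c_1H^{-2}]$ is $\epsilon$-optimal at iteration $\lceil T/\eta\rceil$.*

*Proof sketch (full proof in Appendix A.7).* The vector $\theta_{s,a}$ accumulates the features of past policies, weighted by the advantage of $(s,a)$. For the action to stay suppressed while its advantage is positive, the positive and negative terms must cancel almost exactly. Yet policies at which the advantage has clearly different signs are separated, and so their features are nearly orthogonal. This rules out the cancellation. ∎

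## 6 Related Work

**Lower bounds for policy gradient.** The closest work is that of Li et al. [15], who proved a lower bound of $S^{2^{\Omega(H)}}$ for softmax with three actions. Their bound is larger than ours, but its proof is specific to softmax. By Proposition 2, no doubly exponential bound holds for all statewise parameterizations. We adopt their use of a chain, replicated slow states, and auxiliary states that raise occupancy. Our gates, which withdraw occupancy, are what make the argument independent of the parameterization. The attraction of softmax to suboptimal actions was studied earlier in [20].

**Alternatives to softmax.** Theorem 2 implies that the trajectory-dependent constants in the escort and Hadamard analyses [18, 20] cannot be replaced by polynomials in the problem size, for the step sizes considered here. Projected gradient ascent [1] and the escort map with $q=1$ [20] have bounds without such constants. Both are nonsmooth where a probability vanishes. Labbi et al. [13] ask whether leaving softmax improves the conditioning of policy gradient, and show that it does when a matching regularizer is added. Our results concern the unregularized objective.

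**Reparameterization and forgetting.** Proposition 1 is a simple instance of the correspondence between reparameterized gradient flow and mirror flow [2, 17]. The cost of never forgetting past gradients is known from learning in games [5]. Anagnostides et al. [3] derive exponential lower bounds from it for follow-the-regularized-leader in potential games. Our instance is a single-agent MDP, where every stationary policy of the constrained problem is optimal, and the error stays at a constant fraction of the value range.

**Escaping saddle points.** Under squared parameterizations, non-stationary points of a constrained problem can become strict saddles [14, 16]. Gradient descent can take exponential time to pass a sequence of saddles [6], whereas injected noise gives polynomial time [10]. Our constructions obtain the escape without injected noise. The first uses the known fact that finite steps break conservation laws of gradient flow [4, 12]. The second uses random features [21] and a calculation with kernel mean embeddings [8].

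## 7 Conclusion

A smooth parameterization alone can make policy gradient polynomial, but the standard replacements for softmax do not. Their failure is shared by gradient flow under every regular statewise parameterization, because each state must undo its entire history before changing its decision. Discretization error and parameter sharing each suffice to remove this requirement.

### 7.1 Limitations and Future Work

**Exact gradients.** All results assume exact gradients and exact arithmetic. Sampling noise may change both the lower and the upper bounds.

**Size of the constructions.** We did not optimize constants or exponents. Theorem 4, in particular, is an existence result with a very large polynomial number of parameters. Both constructions depend on the target accuracy through $N$.

**Standard architectures.** It remains open whether the parameter sharing in ordinary neural networks gives a guarantee like Theorem 4.

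## A Deferred Proofs

For an array $\xi$ indexed by state-action pairs, let $\|\xi\|_*:=\max_s\sum_a|\xi(a|s)|$. Unmarked norms are Euclidean. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants that do not depend on $N_0$. Two auxiliary lemmas appear in Appendix A.8.

### A.1 Proof of Proposition 1

Let $p_s(\theta_s):=\pi_\theta(1|s)$. Let $\vartheta_s$ solve $\vartheta_s'=\nabla p_s(\vartheta_s)$, starting from the initial value of $\theta_s$. The vector field is bounded and locally Lipschitz, so the solution is unique and exists on all of $\mathbb R$. Set $\Phi_s:=p_s\circ\vartheta_s$. Then $\Phi_s'=\|\nabla p_s(\vartheta_s)\|^2\in[0,B^2]$.

On a binary MDP, the block $\theta_s$ solves $\dot z=g_t(s)\nabla p_s(z)$, where $g_t:=g^{\pi_{\theta_t}}$. Regard $g_t(s)$ as a given continuous function of $t$. The curve $\vartheta_s(\int_0^tg_u(s)\,du)$ solves the same equation with the same initial value, so the two coincide. ∎

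### A.2 A Lower Bound for Cumulative Updates

Fix nondecreasing 1-Lipschitz functions $\Phi_s:\mathbb R\to[0,1]$. A sequence of policies for a binary MDP is *cumulative* if $\pi_i(1|s)=\Phi_s(X_i(s))$, where $X_0=0$ and
$$X_{i+1}(s)=X_i(s)+\eta_i\,c_i(s)\,g^{\pi_i}(s),\qquad0<\eta_i\le1/H,\qquad c_i(s)\in[1/2,2].$$
The *time* of iterate $i$ is $t_i:=\sum_{j<i}\eta_j$.

**Proposition 3.** *Let $H\ge10^8$, $S\ge H^5$, and $n:=\lfloor H/(3\cdot10^7)\rfloor$. There is a binary MDP, depending only on $S,K,H$ and the functions $\Phi_s$, on which every cumulative sequence satisfies $J^\star-J(\pi_i)\ge1/40$ whenever $t_i\le2^{n/2}$.*

*Proof.* Set
$$\delta:=100/H,\qquad\beta:=30000\,\delta,\qquad r_k:=0.2+k\beta\quad(0\le k\le n).$$
Then $\delta\le10^{-6}$, $\beta\le0.03$, $r_n\le0.3$, and $\gamma^{n+2}\ge0.99$.

**Step 1: the MDP.** There are two absorbing states, *win* and *lose*. The reward is 1 at win and 0 elsewhere. Any transition probability not specified below goes to lose. The other states are of four types.

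- **Chain states $s_0,\dots,s_n$.** Action 0 at $s_k$ moves to win with probability $\gamma^kr_k$. Action 1 moves to $s_{k-1}$, or to a uniformly random clock if $k=0$.
- **Gates $e_1,\dots,e_n$.** Action 0 at $e_k$ moves to $s_k$ with probability $1/2$. Action 1 moves to $s_{k-1}$ with probability $\gamma/2$ and to win with probability $\gamma^{k+1}(\beta-3\delta)/2$.
- **Sources.** There are $\lceil S/2\rceil$ of these. Under either action, a source moves to each gate with probability $1/(2n)$ and to each chain state with probability $\delta/(2n)$.
- **Clocks.** These are the remaining states, at least $S/4$ in number. The action *wait* moves to win with probability $9/(\gamma H)$ and otherwise stays in place. The other action moves to lose.

To assign these roles, define
$$W_s:=\inf\{w\ge0:\Phi_s(-w)\le\delta\ \text{ and }\ \Phi_s(w)\ge1-\delta\}.$$
The Lipschitz bound gives $W_s\in[1/4,\infty]$. Let the clocks be the states with the largest $W_s$, and let $W$ be the minimum of $W_s$ over clocks. Assign the other roles arbitrarily.

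At each clock, either $\Phi_s<1-\delta$ throughout $(-\infty,W)$, or $\Phi_s>\delta$ throughout $(-W,\infty)$. Let wait be action 1 in the first case and action 0 otherwise. A clock then waits with probability at most $1-\delta$ whenever $|X(s)|<W$. If $W<\infty$, every other state satisfies $\Phi_s(-W)\le\delta$ and $\Phi_s(W)\ge1-\delta$.

**Step 2: values, occupancies, and rates.** We suppress the iteration index. Let $p_k$ and $q_k$ be the probabilities of action 1 at $s_k$ and $e_k$, and let $x_k:=X(s_k)$ and $y_k:=X(e_k)$.

A clock that always waits has value $0.9$, which is optimal. If it waits with probability at most $1-\delta$, its value satisfies $V\le9/H+(1-\delta)V$, so $V\le0.09$.

Let $v_{-1}$ be the average value of the clocks, and put $v_k:=V(s_k)/\gamma^{k+1}$. Define
$$z_k:=v_{k-1}-r_k,\qquad\zeta_k:=v_{k-1}+\beta-3\delta-v_k.$$
The Bellman equations give
$$v_k=r_k+p_kz_k,\qquad\zeta_k=(1-p_k)z_k+\beta-3\delta,$$
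$$Q(e_k,0)=\tfrac12\gamma^{k+2}v_k,\qquad Q(e_k,1)=\tfrac12\gamma^{k+2}(v_{k-1}+\beta-3\delta).$$
In particular, $v_k\in[0,0.9]$ and $|z_k|,|\zeta_k|\le1$. Moreover,
$$p_k\le\delta\ \Rightarrow\ |v_k-r_k|\le\delta,\qquad\qquad p_{k-1},p_k\le\delta\ \Rightarrow\ \zeta_k\le-\delta.\tag{3}$$

Let $G:=\gamma\lceil S/2\rceil/(2nS)$, so that $1/(5n)\le G\le1/(2n)$ and $1/S\le\delta G$. Each gate has occupancy $G+1/S\in[G,2G]$. Summing the flows into $s_k$ gives
$$\delta G+0.49(1-q_k)G\ \le\ D(s_k)\ \le\ 2\delta G+(1-q_k)G+q_{k+1}G+p_{k+1}D(s_{k+1}),\tag{4}$$
where terms involving nonexistent states are omitted.

A dot will denote the increment over one step divided by its step size. From the definition of a cumulative sequence,
$$\dot x_k=\alpha\,D(s_k)z_k\ \text{ for some }\alpha\in[\tfrac13,2],\qquad\dot y_k=\alpha'\,G\zeta_k\ \text{ for some }\alpha'\in[\tfrac15,2].\tag{5}$$
Every update moves probability toward the action with the larger $Q$-value. By Lemma 2(iii), all values are nondecreasing along the sequence.

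**Step 3: the initial phase.** A given clock is visited with probability at most $1/S+4/S$, so its occupancy is at most $5H/S$. Its coordinate therefore satisfies $|X|\le10Ht/S$ at time $t$.

Let $T_0:=WS/(20H)$. At all times $t\le T_0$ we have $v_{-1}\le0.09$. Induction on $k$ then gives
$$v_k\le r_k\quad\text{and}\quad z_k\le-\beta\qquad(t\le T_0).\tag{6}$$
If $W=\infty$, this holds forever and we may skip to Step 6. Assume from now on that $W<\infty$, and set $\Theta:=W/(\delta^2G)$. The condition $S\ge H^5$ implies $T_0\ge8\Theta/\delta$.

By (4)–(6), $\dot x_k\le-\delta\beta G/3$ during this phase. Hence $x_k\le-W$ for all $k$ from time $t':=3W/(\delta\beta G)$ until time $T_0$. The first iterate at or after $t'$ has time at most $2t'\le\Theta$. Until that iterate, $\zeta_k\le\beta$, and so $y_k\le4\beta Gt'=12W/\delta$. Afterward, (3) and (5) give $\dot y_k\le-\delta G/5$.

Consequently, there is an iterate with time $t_*\le70\Theta\le T_0/2$ at which, for all $k$,
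$$x_k\le-W,\qquad-140W/\delta^2\le y_k\le-W.\tag{7}$$
The lower bound on $y_k$ follows from $|\dot y_k|\le2G$.

**Step 4: a potential for each level.** Let $T_k:=2^kT_0$. We will prove that
$$x_k\le-W\quad\text{at every iterate with time in }[t_*,T_k],\quad\text{for all }k.\tag{8}$$
Assume that (8) holds up to and including some iterate, whose time is $t\ge t_*$. Fix $k\ge1$ with $t\le T_k$, and define
$$\Psi_k:=x_k+40\max\{2W-y_k,0\}.$$
We bound $\dot\Psi_k$ at this iterate.

Since time $t_*$, we have had $p_l\le\delta$ for all $l\ge k$. By (3) and (7), it follows that $q_l\le\delta$ for all $l>k$. Downward induction in (4) gives $D(s_l)\le2G$ for $l\ge k$, and then
$$D(s_k)\le(1-q_k)G+5\delta G.$$
Values are nondecreasing, so $v_{k-1}\ge r_{k-1}-\delta$ still holds. Together with $v_k\le r_k+\delta$, this gives $\zeta_k\ge-5\delta$. The second term of $\Psi_k$ thus grows at rate at most $400\delta G$. We distinguish two cases.

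- Suppose $z_k\le0$ or $y_k\ge W$. Then either $\dot x_k\le0$ or $D(s_k)\le6\delta G$. In both situations, $\dot x_k\le12\delta G$.
- Suppose $z_k>0$ and $y_k<W$. Then $\dot x_k\le4Gz_k$. Also $\zeta_k\ge z_k/2$, so $\dot y_k\ge Gz_k/10$. One step changes $y_k$ by at most $2G/H\le W$, so $y_k$ remains below $2W$. Hence $\dot\Psi_k\le0$.

Combining the cases,
$$\dot\Psi_k\le412\,\delta G\qquad(t\le T_k).\tag{9}$$
If in addition $t\le T_{k-1}$, the same reasoning one level down gives $p_{k-1},q_k\le\delta$. Then $z_k\le-\beta+\delta$ and $D(s_k)\ge0.48G$. By (5), $\dot x_k\le-\beta G/10=-3000\delta G$, and therefore
$$\dot\Psi_k\le-2600\,\delta G\qquad(t\le T_{k-1}).\tag{10}$$

**Step 5: closing the induction.** Consider the next iterate, and any $k$ for which its time is at most $T_k$. If $k=0$ or $t\le T_{k-1}$, then $z_k<0$ at time $t$. So $x_k$ decreases and (8) persists.

Otherwise, sum (9) and (10) over all steps since $t_*$. Steps starting in $[t_*,T_{k-1}]$ have total duration at least $T_{k-1}/2$. Later steps have total duration at most $T_k-T_{k-1}=T_{k-1}$. By (7), $\Psi_k\le-W+6000W/\delta^2$ at time $t_*$. At the next iterate, we thus have
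$$x_k\le\Psi_k\le-W+\frac{6000W}{\delta^2}-(1300-412)\,\delta G\,T_{k-1}\le-W,$$
because $\delta GT_{k-1}\ge\delta GT_0\ge8W/\delta^2$. This proves (8).

**Step 6: the optimality gap.** Consider a time $t\le2^{n/2}$. Since $T_0\ge2$, we have $t\le2^{\lfloor n/2\rfloor}T_0$. By (3), (6), and (8), $v_k\le r_k+\delta$ for all $k\ge\lfloor n/2\rfloor$.

At least half of the gates therefore have value at most $(0.3+\delta)/2\le0.16$. The optimal value of every gate is at least $0.45\gamma^{n+2}\ge0.44$. Counting only episodes that start at a source and then enter a gate,
$$J^\star-J(\pi)\ \ge\ G\sum_{k=1}^n\big(V^\star(e_k)-V(e_k)\big)\ \ge\ \frac1{5n}\cdot\frac n2\cdot0.28\ >\ \frac1{40}.\qquad∎$$

### A.3 Proofs of Theorems 1 and 2

Take $H_0=10^8$, and choose $c_0>0$ so that $c_0H\le n/2$ for all $H\ge H_0$. Multiplying both $X$ and time by $B^2$ turns $B^2$-Lipschitz functions $\Phi_s$ into 1-Lipschitz ones. We use this rescaling in both proofs.

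**Proof of Theorem 1.** By Proposition 1, the policy is $\Phi(X_t)$, where $X_0=0$ and $\frac{d}{dt}X_t=g^{\Phi(X_t)}$. The right-hand side is Lipschitz in $X_t$, so the Euler iterates of this equation converge uniformly on bounded time intervals [7]. These iterates are cumulative with $c_i(s)=1$. Apply Proposition 3 and let the step size tend to zero. ∎

**Proof of Theorem 2.** Fix a state and drop it from the notation. Let $\vartheta'=\ell'(\vartheta)$, with $\vartheta(0)$ equal to the initial $\phi$. Then $\Phi:=\ell\circ\vartheta$ is nondecreasing and $B^2$-Lipschitz. If $\ell'$ vanishes initially, the state never moves and $\Phi$ is constant. Otherwise, $\vartheta$ maps $\mathbb R$ bijectively onto the largest interval around the initial point on which $\ell'\ne0$.

In case (i), a step changes $\phi$ by $\eta g\ell'(\phi)$. In case (ii), with $R:=\|\theta_s\|\ge1$, a step gives
$$\Delta\phi=\arctan\frac{\eta g\ell'(\phi)}{R^2},\qquad\Delta(R^2)=\frac{\eta^2g^2\ell'(\phi)^2}{R^2}.$$
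Suppose that $R^2\le1.02$ has held so far at every state of type (ii). Since $\eta|g|B\le0.01$, in both cases $\Delta\phi=c'\eta g\ell'(\phi)$ for some $c'\in[0.9,1]$. Along the step, $\ell'$ stays within a factor $1\pm0.01$ of its starting value. Hence $X:=\vartheta^{-1}(\phi)$ remains defined, and
$$\Delta X=\int_\phi^{\phi+\Delta\phi}\frac{d\phi'}{\ell'(\phi')}=c\,\eta g,\qquad\Delta p=c''\eta g\,\ell'(\phi)^2,$$
for some $c\in[1/2,2]$ and $c''\in[0.89,1.01]$. So the step is cumulative.

It remains to maintain the bound on $R$. By Lemma 2(i) and the step size condition,
$$\Delta J\ \ge\ \sum_s\big(g\,\Delta p-4H^2(\Delta p)^2\big)\ \ge\ \frac12\sum_s\eta g^2\ell'(\phi)^2.$$
As $J\in[0,1]$, the sum of $\eta g^2\ell'(\phi)^2$ over all steps so far is at most 2. Thus $R^2\le1+2\sup_i\eta_i\le1.02$ at the next iterate too. The whole sequence is cumulative, and Proposition 3 applies. ∎

### A.4 Proof of Proposition 2

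The flow preserves $\|\theta_s\|=1$ and satisfies
$$\frac d{dt}\log\pi_t(a|s)=4D_t(s)A_t(s,a).$$
This gives $\log\pi_t(a|s)\ge-\log K-4Ht$. It also gives $\sum_a\dot\pi_t(a|s)Q_t(s,a)=4D_t(s)\sum_a\pi_t(a|s)A_t(s,a)^2\ge0$. By the formula for $V'$ in the proof of Lemma 2, all values are nondecreasing.

Let $\xi:=\epsilon/(2H)$. Fix a time $t$, and put $t^+:=t+S(\log K+4Ht)/(4\xi)$. Suppose that $V_{t^+}(s)<Q_t(s,a)-\xi$ for some pair $(s,a)$. By monotonicity, its advantage exceeds $\xi$ throughout $[t,t^+]$. This forces $\log\pi_{t^+}(a|s)>0$, a contradiction.

Hence $V_{t^+}(s)\ge\max_aQ_t(s,a)-\xi$ for all $s$, which implies
$$\|V^\star-V_{t^+}\|_\infty\le\gamma\|V^\star-V_t\|_\infty+\xi.$$
Starting from $t=0$, the error is at most $\epsilon$ after $\lceil H\log(2/\epsilon)\rceil$ such rounds. Each round multiplies $t+(\log K)/(4H)$ by $1+2SH^2/\epsilon$, which gives the stated time. ∎

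### A.5 Failure to Converge Implies a Long Stall

For each construction we will specify a set $\Omega$ of parameters. On its closed $0.01$-neighborhood, the first two derivatives of $\theta\mapsto\pi_\theta$, from the Euclidean norm to $\|\cdot\|_*$, will be bounded by an absolute constant $L\ge1$. Set
$$\tau:=1000\,SH\epsilon^{-1}\log N,\qquad T:=256L^2\tau^2H^4\epsilon^{-2},\qquad I:=\lceil T/\eta\rceil.$$
This fixes the constant $C$. We next take $c_1\le1/(100L^2)$ sufficiently small, and finally $N_0$ sufficiently large. In particular, $T\le N^7$, $\eta I\le2T$, and $N^{-3}\le c_1H^{-2}$.

**Lemma 1.** *Consider gradient ascent with constant step size $\eta\le c_1H^{-2}$.*

*(a) If $\theta_0,\dots,\theta_{j-1}\in\Omega$, then $F(\theta_0)\le\dots\le F(\theta_j)$ and $\sum_{i<j}\|\theta_{i+1}-\theta_i\|^2\le2\eta$.*

*(b) If $\theta_0,\dots,\theta_I\in\Omega$ and $\pi_{\theta_I}$ is not $\epsilon$-optimal, then some pair $(s,a)$ has advantage at least $\epsilon/(2H)$ at $\lceil\tau/\eta\rceil$ consecutive iterates with index below $I$.*

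*Proof.* By Lemma 2(i), $\|\nabla F\|\le LH$ and $\|\nabla^2F\|\le3L^2H^2\le1/\eta$ on the neighborhood of $\Omega$. A step from $\Omega$ has length at most $0.01$, so it stays in this neighborhood. Therefore
$$F(\theta_{i+1})-F(\theta_i)\ge\|\theta_{i+1}-\theta_i\|^2/(2\eta).$$
Part (a) follows because $F\in[0,1]$.

For (b), the run contains at least $T/(4\tau)$ disjoint blocks of $\lceil\tau/\eta\rceil\le2\tau/\eta$ steps. In one of them, the squared step lengths sum to at most $8\eta\tau/T$. By the Cauchy–Schwarz inequality, its path length is at most $4\tau/\sqrt T=\epsilon/(4LH^2)$.

The policy at the start of this block is not $\epsilon$-optimal, by (a). Lemma 2(iv) then gives a pair whose advantage exceeds $\epsilon/H$. By Lemma 2(ii), this advantage changes by at most $\epsilon/(2H)$ within the block. ∎

### A.6 Proof of Theorem 3

Write $\theta_{s,a}=(1+u_{s,a})(\cos\phi_{s,a},\sin\phi_{s,a})$, so that $h=u^2+\rho(1+\sin\phi)$. Let $U_s:=\sum_au_{s,a}^2$ and $Z_s:=\sum_ah(\theta_{s,a})$. Define
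$$\Omega:=\{\theta:\ u_{s,a}\ge0,\ \ |\phi_{s,a}|\le1,\ \ |U_s-1|\le1/4\ \text{ for all }s,a\}.$$

**Step 1: regularity.** On the neighborhood of $\Omega$, we have $\|\theta_{s,a}\|\ge0.99$ and $Z_s\in[1/2,2]$. Also, $\sum_a\|\nabla h(\theta_{s,a})\|^2\lesssim U_s+K\rho^2\lesssim1$ and $\|\nabla^2h\|\lesssim1$. So the map $\theta_s\mapsto(h(\theta_{s,a}))_a$ has first and second derivatives of size $O(1)$ from $\ell_2$ to $\ell_1$. Division by $Z_s$ preserves this, which gives the constant $L$.

**Step 2: one update.** Fix a pair $(s,a)$ and an iterate in $\Omega$. The update adds $b\nabla h(\theta_{s,a})$, where
$$b:=\eta D(s)A(s,a)/Z_s,\qquad|b|\le2\eta H\le0.02.$$
Its radial component is $2bu$ and its tangential component is $\xi:=b\rho\cos\phi/(1+u)$. Thus $(1+u^+)^2=(1+(1+2b)u)^2+\xi^2$. Since $1\le1+(1+2b)u\le2.2$,
$$u^+\ge(1+2b)u+\xi^2/6,\qquad|\phi^+-\phi|\le|\xi|\le2\eta H\rho.\tag{11}$$

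**Step 3: the iterates stay in $\Omega$.** We argue by induction up to iteration $I$. By (11), $u$ stays nonnegative and $|\phi|\le4H\rho T\le4/N\le1$.

Advantages average to zero under the policy, so $\sum_ab_{s,a}h(\theta_{s,a})=0$. Hence $|\sum_ab_{s,a}u_{s,a}^2|\le4\rho K\eta H$. By Taylor's theorem,
$$U_s^+-U_s=4\sum_ab_{s,a}u_{s,a}^2+O\big(\|\theta_s^+-\theta_s\|^2\big).$$
Summing and using Lemma 1(a) gives $|U_s-1|\lesssim\rho KHT+\eta\le1/N+c_1$. For our choice of constants, this implies $|U_s-1|\le1/4$.

**Step 4: no long stall.** Suppose that $\pi_{\theta_I}$ is not $\epsilon$-optimal, and take the pair and block from Lemma 1(b). Throughout the block,
$$b\ge b_0:=\frac{\eta\epsilon}{4SH}\ge\frac{N^{-4}}4.$$
At its first step, $\xi\ge b_0\rho/4$, so (11) gives $u\ge N^{-27}$ afterward. At least $\tau/(2\eta)$ steps remain, and each multiplies $u$ by at least $1+2b_0\ge e^{b_0}$. At the end of the block,
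$$u\ge N^{-27}\exp\Big(\frac{\epsilon\tau}{8SH}\Big)=N^{98}.$$
This contradicts $U_s\le5/4$. ∎

### A.7 Proof of Theorem 4

Assume the event of Lemma 3, which does not involve the MDP. Let $\bar\pi_\theta:=\mathrm{sq}(\theta)$, and define
$$\Omega:=\{\theta:\ |\|\theta_s\|^2-1|\le1/4\ \text{ for all }s\}.$$
We first treat gradient ascent.

**Step 1: regularity.** Where $\|\theta_s\|^2\in[1/2,2]$, the map $\theta_s\mapsto\mathrm{sq}(\theta)(\cdot|s)$ has first and second derivatives of size $O(1)$ from $\ell_2$ to $\ell_1$. By Lemma 3, $\|D\psi\|\le N^{23}$ and $\|D^2\psi\|\le N^{46}$. Also $\|\psi\|=1$.

On the neighborhood of $\Omega$, the map $\theta\mapsto u-\theta$ therefore has norm at most $\lambda\sqrt N$. Its first two derivatives are $O(\lambda\sqrt N\,N^{46})=O(N^{-3/2})$. This gives the constant $L$, together with
$$\|u_s\|^2\in[1/2,2],\qquad\|\pi_\theta-\bar\pi_\theta\|\le\sigma/2.\tag{12}$$

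**Step 2: the gradient.** Let $f:=J\circ\mathrm{sq}$. Then $\|\nabla f(u)\|\lesssim H$ and
$$\nabla_{u_{s,a}}f=\alpha_{s,a}u_{s,a},\qquad\alpha_{s,a}:=\frac{2D^{\pi_\theta}(s)A^{\pi_\theta}(s,a)}{\|u_s\|^2}.$$
By the chain rule, $\nabla F(\theta)=\nabla f(u)+\lambda\nabla(\Gamma\circ\mathrm{sq})(\theta)$. Here $\Gamma:=\langle\psi(\cdot),v\rangle$, with $v:=\sum_{s,a}\nabla_{u_{s,a}}f$ held fixed. Since $\|v\|\lesssim\sqrt{SK}\,H\le N$, we have $\|\nabla\Gamma\|\lesssim N^{24}$. Direct differentiation gives
$$\nabla_{\theta_{s,a}}(\Gamma\circ\mathrm{sq})=\frac2{\|\theta_s\|^2}\Big(\partial_{s,a}\Gamma-\sum_b\bar\pi_\theta(b|s)\,\partial_{s,b}\Gamma\Big)\theta_{s,a}.$$
Consequently, for scalars $\chi_{s,a}$ with $|\chi_{s,a}|\lesssim N^{-24}$,
$$\nabla_{\theta_{s,a}}F=(\alpha_{s,a}+\chi_{s,a})\,\theta_{s,a}+\lambda\alpha_{s,a}\,\psi(\bar\pi_\theta).\tag{13}$$

**Step 3: the iterates stay in $\Omega$.** The map $\mathrm{sq}$ is invariant to rescaling each state's block. Hence
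$$|\langle\theta_s,\nabla_{\theta_s}F\rangle|=|\langle\theta_s-u_s,\nabla_{u_s}f\rangle|\lesssim\lambda N.$$
By induction and Lemma 1(a), $|\|\theta_s\|^2-1|\lesssim\lambda NT+\eta$ up to iteration $I$. This keeps the iterates in $\Omega$.

**Step 4: a long stall forces cancellation.** Suppose that $\pi_{\theta_I}$ is not $\epsilon$-optimal. Take the pair $(s,a)$ and the block from Lemma 1(b), and let $E\le I$ be the iterate reached by the block's last step. Write $\vartheta_i,\alpha_i,\chi_i,A_i$ for the parameter, coefficients, and advantage of this pair at iterate $i$. Write $\bar\pi_i:=\bar\pi_{\theta_i}$.

Define positive weights by $w_{i+1}=w_i/(1+\eta(\alpha_i+\chi_i))$, scaled so that $\max_{i\le E}w_i=1$. Within the block, $\alpha_i+\chi_i\ge\epsilon/(4SH)$. Therefore
$$w_E\le\exp\Big(-\frac{\epsilon\tau}{8SH}\Big)=N^{-125}.$$
Put $\nu_i:=\eta w_{i+1}\alpha_i$. Unrolling (13) gives the exact identity
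$$w_E\vartheta_E=w_0\vartheta_0+\lambda\sum_{i<E}\nu_i\,\psi(\bar\pi_i).$$
The vector $\vartheta_0$ is orthogonal to all features, and $\|\vartheta_E\|\le2$. Thus
$$\Big\|\sum_{i<E}\nu_i\,\psi(\bar\pi_i)\Big\|\le2w_E/\lambda\le2N^{-77}.\tag{14}$$

**Step 5: the cancellation is impossible.** Let $d_{ij}:=\|\bar\pi_i-\bar\pi_j\|$ and $k_{ij}:=\exp(-d_{ij}^2/(2\sigma^2))$. We have $|\nu_i|\le4\eta H|A_i|$, so $\sum_i|\nu_i|\lesssim HT\le N^8$. Lemma 3 then gives
$$\Big\|\sum_{i<E}\nu_i\,\psi(\bar\pi_i)\Big\|^2\ \ge\ \sum_{i,j<E}\nu_i\nu_jk_{ij}-O(N^{-26}).\tag{15}$$

First consider the pairs with $\nu_i,\nu_j>0$. Sum the identity $w_i-w_{i+1}=\nu_i+\eta w_{i+1}\chi_i$ from an index where $w_i=1$ up to $E-1$. This shows that the positive $\nu_i$ have total mass at least $1-w_E-O(TN^{-24})\ge1/2$.

By Lemma 1(a) and the Cauchy–Schwarz inequality, the path $(\bar\pi_i)$ has length $O(\sqrt T)=O(N^{3.5})$. Grouping indices by the length traveled so far yields $O(N^{3.5}/\sigma)$ groups, each of diameter at most $\sigma$. Within a group, $k_{ij}\ge e^{-1/2}$. Applying the Cauchy–Schwarz inequality to the positive masses of the groups,
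$$\sum_{\nu_i,\nu_j>0}\nu_i\nu_jk_{ij}\ \gtrsim\ \sigma N^{-3.5}=N^{-25.5}.$$

Next consider the pairs with $\nu_i\nu_j<0$. Their advantages have opposite signs. By Lemma 2(ii) and (12),
$$|A_i|+|A_j|=|A_i-A_j|\le2H\sqrt K\,(d_{ij}+\sigma).$$
It follows that $|\nu_i\nu_j|k_{ij}\lesssim\eta^2H^4K(d_{ij}+\sigma)^2k_{ij}\lesssim\eta^2N^4\sigma^2$. Together, these pairs contribute at most $O(T^2N^4\sigma^2)=O(N^{-26})$ in absolute value.

All remaining terms in (15) are nonnegative. For large $N_0$, the right-hand side of (15) is therefore $\gtrsim N^{-25.5}$, which contradicts (14). This proves the claim for gradient ascent.

Finally, let $\eta\to0$. The iterates remain in the compact set $\Omega$, near which $\nabla F$ is smooth. They therefore converge to gradient flow on $[0,T]$, and the flow is $\epsilon$-optimal at time $T$. ∎

### A.8 Auxiliary Lemmas

The first lemma collects standard facts [1, 11] in our normalization.

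**Lemma 2.** *Let $\pi,\pi'$ be policies, and let $\xi$ satisfy $\sum_a\xi(a|s)=0$ for all $s$.*

*(i) The derivative of $J$ at $\pi$ in direction $\xi$ is $\sum_{s,a}D^\pi(s)\xi(a|s)Q^\pi(s,a)$. The first and second derivatives in this direction are bounded in absolute value by $H\|\xi\|_*$ and $2H^2\|\xi\|_*^2$.*

*(ii) For every pair, $|A^\pi(s,a)-A^{\pi'}(s,a)|\le2H\|\pi-\pi'\|_*$.*

*(iii) If $\sum_a\pi'(a|s)A^\pi(s,a)\ge0$ for all $s$, then $V^{\pi'}\ge V^\pi$.*

*(iv) $J^\star-J(\pi)\le H\max_{s,a}A^\pi(s,a)$.*

*Proof.* Let $P_\xi(s,s'):=\sum_a\xi(a|s)P(s'|s,a)$, and define $P_\pi$ likewise. The matrix $M_\pi:=(\mathrm{Id}-\gamma P_\pi)^{-1}$ is nonnegative with row sums $H$. Differentiating the Bellman equation in direction $\xi$ gives
$$V'=M_\pi\sum_a\xi(a|\cdot)Q^\pi(\cdot,a),\qquad V''=2\gamma M_\pi P_\xi V',\qquad A'=\gamma PV'-V'.$$
These formulas prove (i). Integrating the last one along the segment from $\pi$ to $\pi'$ proves (ii). Parts (iii) and (iv) follow from the identity $V^{\pi'}-V^\pi=M_{\pi'}\sum_a\pi'(a|\cdot)A^\pi(\cdot,a)$. ∎

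The second lemma is the uniform approximation bound of Rahimi and Recht [21] with our parameters.

**Lemma 3.** *For $N_0$ large enough, the following hold with probability at least $0.99$. Every frequency satisfies $\|\omega_j\|\le N^{23}$, and all policies $\pi,\pi'$ satisfy*
$$\Big|\langle\psi(\pi),\psi(\pi')\rangle-\exp\Big(-\frac{\|\pi-\pi'\|^2}{2\sigma^2}\Big)\Big|\le N^{-42}.$$

*Proof.* The dimension $SK$ is at most $N$. If $\|\omega_j\|>N/\sigma=N^{23}$, then some coordinate of $\omega_j$ exceeds $\sqrt N/\sigma$ in absolute value. This happens for some $j$ with probability at most $2mNe^{-N/2}$.

With $z:=\pi-\pi'\in[-1,1]^{SK}$, the inner product equals $\frac1m\sum_j\cos\langle\omega_j,z\rangle$. Its expectation is $\exp(-\|z\|^2/(2\sigma^2))$. Take a grid of spacing $N^{-67}$ in the cube, which has at most $(3N^{67})^N$ points. By Hoeffding's inequality [9], the error at a given grid point exceeds $N^{-42}/2$ with probability at most $2e^{-N^2/8}$. For large $N_0$, a union bound makes the total failure probability less than $0.01$.

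When the frequency bound holds, both functions of $z$ are $N^{23}$-Lipschitz. Passing from the grid to the whole cube adds an error of at most $2N^{23}\sqrt N\,N^{-67}\le N^{-42}/2$. ∎
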